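\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rh}{r_{\mathcal{P}}(\mathcal{C})}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{The Coherent Precautionary Restriction:\\ A Short Proof and a Corrected Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of experts ranks policies by unanimity and is about to learn which cell of a finite partition has occurred. Every expert gives every cell positive probability. In a 2020 preprint, Bastianello, Faro and Santos state that the most incomplete unanimity rule satisfying their axioms of Coherence and Prudence is represented by the rectangular hull of the experts' beliefs.

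As printed, this statement fails for a partition with three cells, because the ex-ante axiom concerns only bets on single cells. We extend that axiom to all acts that are constant on cells, and prove the representation for every finite partition by one averaging argument, with no separation theorem and no uniqueness theorem for priors or utilities. The same argument finds the rule that the printed axioms select. This proves the printed statement in exactly the cases where it is true, which include all partitions with two cells.
\end{abstract}

\section{Introduction}\label{sec:intro}

Think of a Decision Maker (DM) who consults a panel of Bayesian experts and accepts that policy $f$ is at least as good as policy $g$ only when all of them say so. This is the unanimity rule of Bewley \cite{Bewley}. When the panel is split, Gilboa, Maccheroni, Marinacci and Schmeidler \cite{GMMS} give reasons to decide by the worst expected utility. If information arrives tomorrow, such decisions may be reversed. The known remedy is to use a rectangular set of beliefs, as in Sarin and Wakker \cite{SW} and Epstein and Schneider \cite{ES03}.

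Bastianello, Faro and Santos \cite{BFS} (BFS henceforth) propose a behavioral route to this remedy. The DM keeps the panel's judgments about which information will arrive (Ex-Ante Coherence) and its judgments given that information (Ex-Post Coherence). She adds no judgment of her own (Prudence), and she discards as many of the others as she can. The main result of BFS, their Theorem 2, says that what remains is the unanimity rule of the rectangular hull of the original beliefs.\footnote{All references to BFS are to the preprint of April 2020. A longer version was published as \cite{BFS22}. We have not compared the two texts and make no claim about the axioms or proofs of the later one.}

The proof of BFS works with sets of priors. It translates the axioms into four conditions on representations, using the comparison theorem of Ghirardato, Maccheroni and Marinacci \cite[Proposition 6]{GMM04} for both unconditional and conditional preferences. That theorem rests on the separation of convex sets of probabilities. A second lemma then identifies the largest set of priors that meets the conditions.

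Our proof skips the translation and works with acts. To compare $f$ with $g$, we pick in each cell the expert least favorable to $f$ against $g$, and replace both acts by their averages according to that expert. Ex-Ante Coherence applies to the two averages, and Ex-Post Coherence carries their ranking back to $f$ and $g$. We never need to recover the priors or the utility function of a competing preference.

One correction is unavoidable. The printed form of Ex-Ante Coherence constrains the probability of each cell separately, and with it the theorem is false (Example \ref{ex:three}). Theorem \ref{th:main} proves the full conclusion of BFS, on an arbitrary state space and for any finite partition whose cells have positive probability under every prior, once this axiom covers all acts that are constant on cells. Theorem \ref{th:bets} keeps the printed axiom and gives a necessary and sufficient condition for the printed statement to hold.

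The idea behind the averaging comes from imprecise probability. Subtracting from a gamble its conditional lower expectation is the device underlying the marginal extension theorem of Walley \cite[Theorem 6.7.2]{Walley}; see also de Cooman and Hermans \cite[Proposition 2 and Theorem 3]{dCH}. Gr\"unwald and Halpern \cite[Section 4]{GH} note the link between Walley's construction and the rectangular hull, and Zaffalon and Miranda \cite{ZM} relate desirable gambles to incomplete preferences. Writing differences of acts through equal mixtures is also a standard device. What we add is a version of the argument that runs on consequences, and so needs no common utility scale, together with the counterexample and the analysis of the printed axiom. None of the results just cited is used in our proofs.

Section \ref{sec:framework} fixes notation. Section \ref{sec:BFS} recalls the axioms of BFS and gives the counterexample. Section \ref{sec:main} states the results and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

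\section{Framework and Notation}\label{sec:framework}

The setting is that of BFS. Let $\Sigma$ be a $\sigma$-algebra on a set $S$ of states, and let $X$ be a convex subset of a vector space. The set $\F$ of \emph{acts} consists of the measurable maps $S\to X$ with finitely many values. Acts are mixed pointwise, and elements of $X$ are identified with constant acts. The act $fEg$ equals $f$ on $E$ and $g$ elsewhere.

Let $\Delta$ be the set of finitely additive probabilities on $\Sigma$, with the topology of eventwise convergence. It is compact, being closed in $[0,1]^\Sigma$. The map $P\mapsto\int a\,dP$ is affine and continuous for each simple measurable $a:S\to\R$. If $P(E)>0$, we write $P^E=P(\cdot\cap E)/P(E)$.

For a nonconstant affine $v:X\to\R$ and a nonempty $\D\subseteq\Delta$, the \emph{Bewley preference} represented by $(v,\D)$ is
\[
f\succsim g\iff \int v(f)\,dQ\ge\int v(g)\,dQ\quad\forall Q\in\D .
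\]
BFS take $\D$ convex and compact. This gives the same class of preferences, since replacing $\D$ by its closed convex hull in $\Delta$ does not change the relation. The \emph{conditional preference} given $E\in\Sigma$ is
\begin{equation}\label{eq:cond}
f\succsim_E g\iff \int_E v(f)\,dQ\ge\int_E v(g)\,dQ\quad\forall Q\in\D .
\end{equation}
Equivalently, $fEg\succsim g$. When $Q(E)>0$ for all $Q\in\D$, dividing by $Q(E)$ shows that this is the prior-by-prior Bayesian update used by BFS.

Throughout, $\succsim^*$ is a Bewley preference represented by $(u,\C)$ with $\C$ convex and compact, and $\Pa=\{E_1,\dots,E_n\}\subseteq\Sigma$ is a partition of $S$ such that $P(E_i)>0$ for all $P\in\C$ and all $i$. We write $\F_\Pa$ for the set of acts that are constant on each cell $E_i$. The \emph{rectangular hull} of $\C$ is
\[
\rh=\Big\{\sum_{i=1}^nP_0(E_i)P_i^{E_i}\ :\ P_0,P_1,\dots,P_n\in\C\Big\},
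\]
and $\succsim^r$ denotes the Bewley preference represented by $(u,\rh)$.

\section{Coherence on Bets and Rectangularity}\label{sec:BFS}

BFS fix a reference consequence $x_0\in X$ and impose three conditions on a Bewley preference $\succsim$, relative to $\succsim^*$. They call the first one Ex-Ante Coherence. We rename it to keep it apart from the corrected version.

\medskip
\noindent\textsc{Bet Coherence.} If $x,y\in X$ and $E\in\Pa$, then $y\succsim^*xEx_0$ implies $y\succsim xEx_0$, and $xEx_0\succsim^*y$ implies $xEx_0\succsim y$.

\medskip
\noindent\textsc{Ex-Post Coherence.} If $f,g\in\F$ and $E\in\Pa$, then $f\succsim^*_Eg$ implies $f\succsim_Eg$.

\medskip
\noindent\textsc{Prudence.} If $f,g\in\F$, then $f\succsim g$ implies $f\succsim^*g$.
\medskip

The \emph{most incomplete} member of a class of preferences is the one that is contained, as a subset of $\F\times\F$, in every member. Theorem 2 of BFS asserts that $\succsim^r$ is the most incomplete Bewley preference satisfying these three conditions. An urn with three colors shows that it need not be.

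\begin{example}\label{ex:three}
Let $S=\{R,B,G\}$, partitioned into singletons, and let $X=[0,1]$, $u(x)=x$ and $x_0=0$. The experts agree that red and blue are equally likely:
\[
\C=\big\{(t,t,1-2t):\tfrac15\le t\le\tfrac25\big\}.
\]
All updates are point masses, so $\rh=\C$ and ${\succsim^r}={\succsim^*}$.

Add the expert $Q=(\frac15,\frac25,\frac25)$, and let $\succsim'$ be represented by $(u,\C\cup\{Q\})$. Prudence holds because the panel has grown. Ex-Post Coherence holds because the updates are the same point masses. Bet Coherence holds because on each color $Q$ agrees with some member of $\C$: take $t=\frac15$ for red, $t=\frac25$ for blue and $t=\frac3{10}$ for green.

Now let $f=(1,0,0)$ and $g=(0,1,0)$. Then $f\succsim^rg$, but $f\succsim'g$ fails since $Q(R)<Q(B)$. Thus $\succsim'$ satisfies all three conditions and is strictly contained in $\succsim^r$.
\end{example}

The gap is in Lemma 1(iv) of BFS. It claims that each new prior agrees with a single $P\in\C$ on all cells, while its proof yields a $P$ that depends on the cell.

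\section{Axioms and main result}\label{sec:main}

The judgment lost in Example \ref{ex:three} compares two cells with each other. The next axiom preserves such judgments.

\medskip
\noindent\textsc{Ex-Ante Coherence.} If $f,g\in\F_\Pa$, then $f\succsim^*g$ implies $f\succsim g$.
\medskip

This axiom implies Bet Coherence. It is also satisfied by $\succsim^r$, so every system of axioms that delivers the conclusion of BFS must imply it.

\begin{mydef}\label{def:cpr}
The \emph{coherent precautionary restriction} of $\succsim^*$ is the most incomplete Bewley preference satisfying Ex-Ante Coherence, Ex-Post Coherence and Prudence.\footnote{One may also require that all priors of the preferences considered give positive probability to every cell. The results are unchanged: the priors in Theorems \ref{th:main} and \ref{th:bets}, and those in their closed convex hulls, give $E_i$ probability at least $\min_{P\in\C}P(E_i)>0$.}
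\end{mydef}

\begin{myth}\label{th:main}
In the setting of Section \ref{sec:framework}, the coherent precautionary restriction of Definition \ref{def:cpr} exists, and for a relation $\succsim^{**}$ on $\F$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\succsim^{**}$ is the coherent precautionary restriction of $\succsim^*$;
\item[(ii)] ${\succsim^{**}}={\succsim^r}$, that is, $f\succsim^{**}g$ if and only if
\begin{equation}\label{eq:rect}
\sum_{i=1}^nP_0(E_i)\int\big(u(f)-u(g)\big)\,dP_i^{E_i}\ge0\qquad\forall P_0,P_1,\dots,P_n\in\C .
\end{equation}
\end{enumerate}
\end{myth}

The proof that every competing preference contains $\succsim^r$ makes no use of Prudence. This gives the following corollary.

\begin{cor}\label{cor:prudence}
Deleting Prudence from Definition \ref{def:cpr} does not change the preference defined.
\end{cor}

We now return to the printed axiom. Since $\C$ is convex and compact, $\{P(E_i):P\in\C\}$ is an interval $[\alpha_i,\beta_i]$. Put
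\[
M=\big\{(P(E_1),\dots,P(E_n)):P\in\C\big\},\qquad
W=\Big\{p\in\prod_{i=1}^n[\alpha_i,\beta_i]:\sum_{i=1}^np_i=1\Big\}.
\]
Then $M\subseteq W$. Sets such as $W$ are the probability intervals of de Campos, Huete and Moral \cite{CHM}.

\begin{myth}\label{th:bets}
In the setting of Section \ref{sec:framework}, there is a most incomplete Bewley preference $\succsim^w$ satisfying Bet Coherence, Ex-Post Coherence and Prudence. It is given by $f\succsim^wg$ if and only if
\begin{equation}\label{eq:box}
\sum_{i=1}^np_i\int\big(u(f)-u(g)\big)\,dP_i^{E_i}\ge0\qquad\forall p\in W,\ \forall P_1,\dots,P_n\in\C .
\end{equation}
Moreover, ${\succsim^w}={\succsim^r}$ if and only if $M=W$. This is always the case when $n\le2$.
\end{myth}

Hence the statement printed by BFS holds exactly when $M=W$. In Example \ref{ex:three}, the added expert lies in $W\setminus M$.

\section{Conclusion}\label{sec:conclusion}

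Each comparison made by the rectangular hull splits into a comparison of two acts that are constant on cells and one conditional comparison for each cell. The original panel endorses all of these pieces, so a unanimity rule that keeps the pieces keeps the whole. This is all that the characterization requires, provided the ex-ante axiom covers every act that is constant on cells. If it covers only bets on single cells, the panel's joint beliefs about the cells are replaced by probability intervals.

\section{Appendix}

\begin{lemma}\label{lemma:avg}
For all $f,g\in\F$ there are $P_1,\dots,P_n\in\C$ and $\bar f,\bar g\in\F_\Pa$ such that
\begin{itemize}
\item[(a)] on each $E_i$, $\ u(\bar f)-u(\bar g)=\int\big(u(f)-u(g)\big)\,dP_i^{E_i}$;
\item[(b)] for every Bewley preference $\succsim$ satisfying Ex-Post Coherence, $\bar f\succsim\bar g$ implies $f\succsim g$.
\end{itemize}
\end{lemma}

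\begin{proof}
Let $P_i$ minimize the continuous function $P\mapsto\int(u(f)-u(g))\,dP^{E_i}$ on the compact set $\C$. On $E_i$, let $\bar f$ be the convex combination $\sum_{x\in f(S)}P_i^{E_i}(f=x)\,x\in X$. Define $\bar g$ from $g$ in the same way, with the same $P_i$. Since $u$ is affine, (a) holds.

Put $h=\frac12f+\frac12\bar g$ and $k=\frac12g+\frac12\bar f$. For every affine $v:X\to\R$,
\begin{equation}\label{eq:split}
v(f)-v(g)=2\big(v(h)-v(k)\big)+\big(v(\bar f)-v(\bar g)\big).
\end{equation}
Take $v=u$ and integrate against $P^{E_i}$, where $P\in\C$. By (a) and the choice of $P_i$,
\[
2\int\big(u(h)-u(k)\big)\,dP^{E_i}=\int\big(u(f)-u(g)\big)\,dP^{E_i}-\int\big(u(f)-u(g)\big)\,dP_i^{E_i}\ge0 .
\]
So $h\succsim^*_{E_i}k$ for every $i$.

Let $\succsim$ be represented by $(v,\D)$ and satisfy Ex-Post Coherence. Then $h\succsim_{E_i}k$ for every $i$, and summing (\ref{eq:cond}) over the cells gives $h\succsim k$. If also $\bar f\succsim\bar g$, both terms on the right of (\ref{eq:split}) have nonnegative integral under every $Q\in\D$. Hence $f\succsim g$.
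\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main} and Corollary \ref{cor:prudence}}]
It suffices to prove two claims.

\medskip
\textit{The preference $\succsim^r$ satisfies the three axioms.} Taking $P_0=\dots=P_n$ shows that $\C\subseteq\rh$, which gives Prudence. Let $Q=\sum_iP_0(E_i)P_i^{E_i}\in\rh$. On subsets of $E_i$, $Q$ is a positive multiple of $P_i\in\C$, which gives Ex-Post Coherence. On the cells, $Q$ agrees with $P_0\in\C$, which gives Ex-Ante Coherence.

\medskip
\textit{Every Bewley preference $\succsim$ satisfying Ex-Ante and Ex-Post Coherence contains $\succsim^r$.} Let $f\succsim^rg$, and take $P_1,\dots,P_n,\bar f,\bar g$ from Lemma \ref{lemma:avg}. By (a), inequality (\ref{eq:rect}) for these $P_1,\dots,P_n$ says that $\int(u(\bar f)-u(\bar g))\,dP_0\ge0$ for all $P_0\in\C$. Thus $\bar f\succsim^*\bar g$. Ex-Ante Coherence gives $\bar f\succsim\bar g$, and (b) gives $f\succsim g$.
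\end{proof}

The rest of the Appendix concerns only the printed axiom.

\begin{proof}[\textbf{Proof of Theorem \ref{th:bets}}]
Define $\succsim^w$ by (\ref{eq:box}). It is the Bewley preference with utility $u$ and priors $Q=\sum_ip_iP_i^{E_i}$, where $p\in W$ and $P_1,\dots,P_n\in\C$.

\medskip
\textit{The preference $\succsim^w$ satisfies the three axioms.} Since $M\subseteq W$, its priors include $\C$, which gives Prudence. On subsets of $E_i$, $Q$ is a positive multiple of $P_i$, which gives Ex-Post Coherence. For each $i$, some $P\in\C$ has $P(E_i)=p_i=Q(E_i)$. This $P$ evaluates constants and bets $xE_ix_0$ as $Q$ does, which gives Bet Coherence.

\medskip
\textit{Every Bewley preference $\succsim$ satisfying the three axioms contains $\succsim^w$.} Let $(v,\D)$ represent $\succsim$. By Prudence, $v(x)\ge v(y)$ implies $u(x)\ge u(y)$. So $u=\varphi\circ v$ for a nondecreasing function $\varphi$ on the interval $v(X)$. This function is affine because $u$ and $v$ are, and nonconstant because $u$ is. We may therefore take $v=u$.

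Choose $x\in X$ with $u(x)\ne u(x_0)$, and put $y_t=tx+(1-t)x_0$ for $t\in[0,1]$. The map $t\mapsto u(y_t)$ is strictly monotone, and $\int u(xE_ix_0)\,dQ=u(y_{Q(E_i)})$ for every $Q\in\Delta$. Hence
\[
y_{\beta_i}\succsim^*xE_ix_0\succsim^*y_{\alpha_i}
\]
if $u(x)>u(x_0)$, and both rankings are reversed otherwise. By Bet Coherence the same rankings hold for $\succsim$. In either case $\alpha_i\le Q(E_i)\le\beta_i$ for all $Q\in\D$ and all $i$, so that $(Q(E_1),\dots,Q(E_n))\in W$.

Now let $f\succsim^wg$, and take $P_1,\dots,P_n,\bar f,\bar g$ from Lemma \ref{lemma:avg}. For $Q\in\D$, inequality (\ref{eq:box}) with $p_i=Q(E_i)$ says, by (a), that $\int(u(\bar f)-u(\bar g))\,dQ\ge0$. Thus $\bar f\succsim\bar g$, and (b) gives $f\succsim g$.

\medskip
\textit{Comparison with $\succsim^r$.} If $M=W$, then (\ref{eq:rect}) and (\ref{eq:box}) are the same condition. Suppose instead that $p\in W\setminus M$. Since $M$ is a compact convex subset of $\R^n$, there are $c\in\R^n$ and $\gamma\in\R$ with $c\cdot p<\gamma\le c\cdot q$ for all $q\in M$. The coordinates of $p$ and of each $q$ sum to one, so subtracting $\gamma$ from every $c_i$ lets us assume $\gamma=0$. Since $u(X)$ is a nondegenerate interval, after multiplying $c$ by a small positive number we can find $f,g\in\F_\Pa$ with $u(f)-u(g)=c_i$ on $E_i$. These acts satisfy (\ref{eq:rect}) and violate (\ref{eq:box}).

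Finally, let $n\le2$ and $p\in W$. Some $P\in\C$ has $P(E_1)=p_1$. A probability vector with at most two coordinates is determined by the first one, so $p\in M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFS} Bastianello, L., Faro, J. H., and Santos, A. (2020). Dynamically consistent objective and subjective rationality. arXiv:2004.12347, version of April 2020.

\bibitem{BFS22} Bastianello, L., Faro, J. H., and Santos, A. (2022). Dynamically consistent objective and subjective rationality. \textit{Economic Theory} 74(2). doi:10.1007/s00199-022-01437-1.

\bibitem{Bewley} Bewley, T. F. (2002). Knightian decision theory. Part I. \textit{Decisions in Economics and Finance} 25, 79--110.

\bibitem{CHM} de Campos, L. M., Huete, J. F., and Moral, S. (1994). Probability intervals: a tool for uncertain reasoning. \textit{International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems} 2, 167--196.

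\bibitem{dCH} de Cooman, G., and Hermans, F. (2008). Imprecise probability trees: bridging two theories of imprecise probability. \textit{Artificial Intelligence} 172, 1400--1427. arXiv:0801.1196.

\bibitem{ES03} Epstein, L. G., and Schneider, M. (2003). Recursive multiple-priors. \textit{Journal of Economic Theory} 113, 1--31.

\bibitem{GMM04} Ghirardato, P., Maccheroni, F., and Marinacci, M. (2004). Differentiating ambiguity and ambiguity attitude. \textit{Journal of Economic Theory} 118, 133--173.

\bibitem{GMMS} Gilboa, I., Maccheroni, F., Marinacci, M., and Schmeidler, D. (2010). Objective and subjective rationality in a multiple prior model. \textit{Econometrica} 78, 755--770.

\bibitem{GH} Gr\"unwald, P. D., and Halpern, J. Y. (2011). Making decisions using sets of probabilities: updating, time consistency, and calibration. \textit{Journal of Artificial Intelligence Research} 42, 393--426. arXiv:1401.3906.

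\bibitem{SW} Sarin, R., and Wakker, P. P. (1998). Dynamic choice and nonexpected utility. \textit{Journal of Risk and Uncertainty} 17, 87--119.

\bibitem{Walley} Walley, P. (1991). \textit{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, London.

\bibitem{ZM} Zaffalon, M., and Miranda, E. (2015). Desirability and the birth of incomplete preferences. arXiv:1506.00529.

\end{thebibliography}

\end{document}
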